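\documentclass[11pt]{article}
\usepackage{charter,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\idle}{\mathord{-}}

\begin{document}

\title{A short proof of the periodicity bound for memoryless\\
real-time schedulers on identical multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Grolleau, Goossens and Cucu-Grosjean: in discrete time, a feasible schedule of periodic tasks produced by a deterministic and memoryless scheduler on identical processors enters a cycle by time $NH$. Here $H$ is the hyperperiod and $N=\prod_i(\max(O_i+D_i-T_i,0)+1)$. The proof follows one quantity, the lag of each task. It uses no transformation of the task system and no assumption on the form of the structural constraints. The first turn of the cycle is also complete by $NH$ if the scheduler treats a task that has not yet started like a task with no pending work. Otherwise it is complete by $(N+1)H$, and the extra hyperperiod can be necessary.
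\end{abstract}

\section{Introduction}

\subsection{Simulation intervals}

The schedule of a periodic real-time system is infinite, whereas a simulation has to stop. A \emph{simulation interval} is an initial time interval that contains the transient part of the schedule and one turn of its cycle. Grolleau, Goossens and Cucu-Grosjean~\cite[Theorem~3]{GGC13} bounded the time needed to reach a cycle, for all deterministic and memoryless schedulers at once, in terms of offsets, deadlines and periods alone. Our purpose is to prove their theorem directly.

\subsection{Task systems and schedules}

Time is divided into slots $[t,t+1)$, $t=0,1,\dots$. There are $n$ tasks, and task $\tau_i$ has four integer parameters:
\begin{itemize}
\item an offset $O_i\ge0$ and a period $T_i\ge1$: its job number $j=0,1,\dots$ is released at $O_i+jT_i$;
\item an execution time $C_i\ge1$ and a relative deadline $D_i\ge1$: this job takes $C_i$ slots and is due at $O_i+jT_i+D_i$.
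\end{itemize}
We allow $D_i>T_i$. Non-integer values of $C_i$ and $D_i$ are treated in Section~\ref{sec:discussion}. We write $(a)_0=\max(a,0)$ and
\[
H=\operatorname{lcm}(T_1,\dots,T_n),\qquad O^{\max}=\max_i O_i,\qquad
b_i=(O_i+D_i-T_i)_0,\qquad N=\prod_{i=1}^n(b_i+1).
\]

In slot $t$, the decision $\sigma(t)$ of a schedule $\sigma$ gives each of $m$ identical processors either a task with pending work or nothing. A task uses at most one processor at a time, and its jobs are served in release order. The schedule is \emph{feasible} if it meets every deadline and every structural constraint of the system, such as a precedence or an exclusion. As in~\cite{GGC13}, the notation $\sigma=[0,a)[a,a')^*$ means that $\sigma(a+u)=\sigma(a'+u)$ for all $u\ge0$. We then say that the cycle is \emph{entered} at $a$ and \emph{completed} at $a'$.

\subsection{Existing periodicity results}

On one processor, the interval $[0,O^{\max}+2H)$ goes back to Leung and Merrill~\cite{LM80}. On several processors, Cucu and Goossens~\cite[Lemma~1]{CG08} deduced eventual periodicity from the finiteness of the set of states.

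The bound $NH$ is obtained in~\cite{GGC13} in three stages. The system is first replaced by a synchronous one with longer deadlines, which calls for a notion of offset-independent constraint. States are then replaced by pre-states. Finally, the pre-states at multiples of $H$ are counted, in three cases. A journal version appeared as~\cite{GGC16}. Later, Lagha et al.~\cite{LBFR20} characterized an exact bound and gave an algorithm to compute it, and Goossens and Masson~\cite{GM22} treated preemption delays on one processor. The proof in~\cite{GGC13} is the simplest earlier one that we know of, and our comparisons are with that text.

\paragraph*{This research}
We work with the \emph{lag}, a quantity borrowed from the proportionate-fair scheduling of Baruah, Cohen, Plaxton and Varvel~\cite{BCPV96}. We measure it from time $0$ for every task, whatever its offset. One chain of inequalities then bounds the lags at multiples of $H$, and one identity recovers the state from them. The concluding step, the pigeonhole principle at multiples of $H$, is that of~\cite{GGC13}.

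\subsection{Organization of the paper}

Section~\ref{sec:example} uses an example to make precise what ``reaching a cycle by $NH$'' can mean. Section~\ref{sec:result} contains the whole proof. Section~\ref{sec:discussion} discusses its scope and compares it with the original one.

\section{Motivational example}
\label{sec:example}

Take one processor and two tasks with $(O_i,C_i,T_i,D_i)$ equal to $(0,1,3,3)$ and $(1,1,3,2)$, so that $H=3$ and $N=1$. Giving priority to $\tau_1$ produces the schedule $(\tau_1\,\tau_2\,\idle)^*$, where a dash is an idle slot. Its cycle is completed at $NH=3$.

In~\cite{GGC13}, however, the local clock of a task is \emph{undefined} before its first release, and nothing explicitly prevents a scheduler from testing for this. Suppose that the scheduler idles while some clock is undefined, and otherwise gives priority to $\tau_1$. It produces the feasible schedule
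\[
\idle\,\tau_1\,\tau_2\,(\tau_1\,\tau_2\,\idle)^*.
\]
Every eventual period is a multiple of $3$, and slot $2$ differs from slots $5,8,\dots$. The cycle is therefore entered at $NH=3$ at the earliest, and completed at $(N+1)H=6$ at the earliest.

So a cycle need not be completed by $NH$ if such tests are allowed. We prove both of the statements that remain possible: the cycle is always entered by $NH$, and without such tests it is completed by $NH$.

\section{General periodicity result}
\label{sec:result}

\begin{definition}[State]
The state at time $t$ consists of two numbers per task: the local clock $\Omega_i(t)=(t-O_i)\bmod T_i\in\{0,\dots,T_i-1\}$, and the work $R_i(t)$ that remains in the jobs of $\tau_i$ released at or before $t$.
\end{definition}

\begin{definition}[Deterministic and memoryless scheduler]
\label{def:scheduler}
A scheduler is deterministic and memoryless if $\sigma(t)$ is a function of the state at $t$ and of the set $\{i:t<O_i\}$ of tasks that have not started. It is \emph{start-blind} if $\sigma(t)$ is a function of the state alone.
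\end{definition}

The set $\{i:t<O_i\}$ tells which clocks are undefined in~\cite{GGC13}, so the definition covers every scheduler allowed there. A memoryless scheduler is start-blind if the system is synchronous, or if it looks only at tasks with pending work. Examples are global EDF and global fixed-priority scheduling, with ties broken by task index.

Fix a feasible schedule $\sigma$ produced by a deterministic and memoryless scheduler.

\begin{definition}[Lag]
Let $e_i(t)$ be the work done for $\tau_i$ in $[0,t)$. The lag of $\tau_i$ is $\ell_i(t)=tC_i/T_i-e_i(t)$. We write $\ell(t)=(\ell_1(t),\dots,\ell_n(t))$.
\end{definition}

\begin{lemma}
\label{lem:box}
If $t$ is a multiple of $H$, then $\ell(t)$ lies in the $N$-element set $B=\prod_i\{0,1,\dots,b_i\}$.
\end{lemma}

\begin{proof}
The first $t/T_i$ jobs of $\tau_i$ are all due by $t+O_i+D_i-T_i\le t+b_i$, and no other job of $\tau_i$ is released before $t$. Since $\tau_i$ receives at most one unit of work per slot,
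\begin{equation}
\label{eq:chain}
e_i(t)\ \le\ tC_i/T_i\ \le\ e_i(t+b_i)\ \le\ e_i(t)+b_i .
\end{equation}
All four terms are integers, and subtracting $e_i(t)$ gives the claim.
\end{proof}

\begin{lemma}
\label{lem:repeat}
Let $t<t'$ satisfy $t\equiv t'\pmod H$ and $\ell(t)=\ell(t')$. If the scheduler is start-blind, or if $t\ge O^{\max}$, then $\sigma=[0,t)[t,t')^*$.
\end{lemma}

\begin{proof}
The remaining work is the released work minus the executed work, so at any time $s$
\[
R_i(s)=\Bigl(C_i\Bigl\lfloor\frac{s-O_i}{T_i}\Bigr\rfloor+C_i-e_i(s)\Bigr)_0
=\Bigl(\ell_i(s)+\frac{C_i}{T_i}\bigl(T_i-O_i-\Omega_i(s)\bigr)\Bigr)_0 .
\]
(For $s<O_i$, all three expressions are $0$.) The clocks and the lags agree at $t$ and $t'$, hence so do the states, and either hypothesis gives $\sigma(t)=\sigma(t')$. Therefore $\ell(t+1)=\ell(t'+1)$, and the claim follows by induction.
\end{proof}

\begin{theorem}
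\label{th:main}
In discrete time and on identical processors, let $\sigma$ be a feasible schedule of a periodic task system, produced by a deterministic and memoryless scheduler. Then $\sigma$ enters a cycle no later than
\[
NH=\Bigl(\prod_{i=1}^n\bigl((O_i+D_i-T_i)_0+1\bigr)\Bigr)H .
\]
More precisely, $\sigma=[0,pH)[pH,qH)^*$ for some integers $0\le p<q$ with
\begin{enumerate}
\item[(a)] $q\le N$ if the scheduler is start-blind;
\item[(b)] $q\le N+1$ in every case.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:box}, two of the $N+1$ vectors $\ell(0),\ell(H),\dots,\ell(NH)$ are equal, and Lemma~\ref{lem:repeat} applies.

(b) Choose $i$ with $O_i=O^{\max}$, and let $r=\lfloor O_i/H\rfloor$. Consider $t=kH$ with $k>r$, so that $t>O^{\max}$. Since $O_i\ge rT_i$, at most $t/T_i-r$ jobs of $\tau_i$ are released before $t$, whence $r\le\ell_i(t)\le b_i$. This rules out at least $r$ elements of $B$. The $N-r+1$ vectors $\ell(kH)$ with $r<k\le N+1$ thus take at most $N-r$ values. Two of them are equal, and Lemma~\ref{lem:repeat} applies.
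\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph*{Application of the main result}
Feasibility is used only in the middle inequality of~\eqref{eq:chain}, which concerns deadlines. The structural constraints may therefore be arbitrary, offset-independent or not. As in~\cite{GGC13}, the scheduler that enforces them must be memoryless: one whose decisions depend on a further variable, such as a suspension timer, falls outside Definition~\ref{def:scheduler}.

The parameters $C_i$ and $D_i$ are declared real in~\cite{GGC13}, although execution there proceeds by whole slots. If each job is given $\lceil C_i\rceil$ whole slots inside its window, we apply Theorem~\ref{th:main} with $\lceil C_i\rceil$ and $\lfloor D_i\rfloor$. The number of remaining slots determines the remaining work, so the scheduler stays memoryless, and $N$ does not increase.

\paragraph*{Comparison with the original proof}
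At a multiple of $H$, the lag equals the remaining work in the pre-state of the auxiliary synchronous system of~\cite{GGC13}, so the two proofs count the same set $B$. Reading the lag off the given schedule makes the following unnecessary:
\begin{itemize}
\item the auxiliary system, and the lemma on the inclusion of sets of feasible schedules;
\item the definitions of sub-jobs, structural constraints and offset-independence that this lemma needs;
\item the distinction between states and pre-states;
\item the case analysis on the number of tasks with $D_i>T_i$.
\end{itemize}
The original route also needs the schedule to remain memoryless when it is viewed as a schedule of the auxiliary system. This step is not addressed in~\cite{GGC13}. It fails for the second schedule of Section~\ref{sec:example}, where the auxiliary states at times $0$ and $3$ are equal but the decisions differ. That is the reason for part~(b).

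\paragraph*{Tightness}
Section~\ref{sec:example} shows that the bound in~(b) can be attained. The bound in~(a) can be attained with $N>1$ as well. Take one processor and tasks with parameters $(0,1,3,4)$ and $(0,1,3,3)$, so that $H=3$ and $N=2$. The schedule
\[
(\tau_2\,\idle\,\idle\,\tau_1\,\tau_1\,\tau_2)^*
\]
is feasible and has least period $6=NH$. At times $0,\dots,5$, the pair $(R_1,R_2)$ equals $(1,1)$, $(1,0)$, $(1,0)$, $(2,1)$, $(1,1)$, $(0,1)$. Together with the clocks these are six distinct states, and the initial state returns at time $6$. Hence a start-blind scheduler produces this schedule.

The same example shows that time has to be measured in slots. Dividing all durations by $3$ gives $H=1$ and $N=4/3$, while the least period becomes $2$. The bound is therefore false if fractions of a slot can be scheduled.

\section{Conclusion}

The periodicity theorem of~\cite{GGC13} follows from two facts about a feasible, deterministic and memoryless schedule in discrete time. At multiples of $H$, the lag vector takes at most $N$ values. Together with the time modulo $H$, it determines the state. As a result, the schedule enters a cycle by $NH$. The interval $[0,NH)$ is a simulation interval when the scheduler is start-blind, and $[0,(N+1)H)$ is one without that assumption.

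\end{document}
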